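# The worst-case parallel time of primal-dual splitting with known latencies: an overlapped prediction-correction algorithm and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Prediction-correction variants of the primal-dual hybrid gradient (PDHG) algorithm spend extra matrix-vector products to save proximal evaluations. We ask how fast any method built from these two operations can be. We treat block-separable convex problems with linear constraints or bilinear coupling, in unrestricted dimension and with known norm bounds. Each proximal operator and each matrix block has its own known latency, the same for a block and its transpose. We prove that the least worst-case time needed to reduce a restricted duality gap to $\varepsilon$ is $\Lambda/(2\varepsilon)$, up to an additive term independent of $\varepsilon$. Here $\Lambda$ is an explicit sum with one term for each operation. The lower bound holds for randomized algorithms that make any dimension-independent number of parallel calls. A deterministic prediction-correction algorithm with averaged output and $P$ processors per operation attains the leading term within the factor $1+1/P$.

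**Keywords** Prediction-correction method · Linear constraints · Oracle complexity · Parallel algorithms

## 1 Introduction

Our starting point is the convex program

$$\min\{f(x)\mid Ax=b\},\tag{1}$$

where $f$ is closed, proper and convex, and is accessed through

$$\operatorname{prox}_{\gamma f}(z)=\arg\min_x\Big\{f(x)+\frac1{2\gamma}\|x-z\|^2\Big\}.$$

Basis pursuit and matrix completion are standard examples. The PDHG algorithm [19] iterates

$$x^{k+1}=\operatorname{prox}_{f/r}\big(x^k+\tfrac1rA^Ty^k\big),\qquad y^{k+1}=y^k-\tfrac1s(Ax^{k+1}-b).$$

With an extrapolation step it converges for $rs>\|A\|^2$ [3]. Much later work seeks longer steps. He et al. [10] lowered the threshold to $\frac34\|A\|^2$, and Ma et al. [11] reached $\frac14\|A\|^2$ by adding a correction step. Alipour, Eslahchi and Hajarian [1] introduced a four-parameter correction and reported savings in both iterations and CPU time.

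These corrections trade cheap products for expensive proximal evaluations. Step-size conditions cannot tell how far this trade can go, because the iterations being compared have different costs. In this work we determine the best possible running time.

To cover (1) and its block extensions together, consider

$$\min_x\max_y\ \mathcal L(x,y)=\sum_{i\in I}f_i(x_i)-y^T(Ax-b)-\sum_{j\in I'}f_j(y_j),\tag{2}$$

where $I,I'$ are disjoint finite sets and all the functions are closed, proper and convex. Write $v=(x,y)$, with blocks $v_i$ for $i\in I\cup I'$, and put

$$J(v)=\begin{pmatrix}-A^Ty\\ Ax-b\end{pmatrix},\qquad J_i(v)=\sum_jS_{ij}v_j-b_i.$$

Thus $S_{ji}=-S_{ij}^T$, and $b_i=0$ for $i\in I$.

We are given bounds $\|S_{ij}\|\le L_{ij}=L_{ji}$, with $L_{ij}=0$ for two primal or two dual blocks. Pairs with $L_{ij}=0$ are ignored. We assume that (2) has a saddle point in

$$\mathcal B=\{v:\ \|v_i\|\le R_i,\ \|J_i(v)\|\le G_i\text{ for all }i\}.$$

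The given constants satisfy $R_i>0$, $\bar G_i:=\sum_jL_{ij}R_j>0$ and $0<G_i\le\bar G_i$, with one exception. A dual block may be declared a *multiplier block*. It then has $f_j=0$ and $G_j=0$, and it represents an equality constraint. Accuracy is measured by the nonnegative quantity

$$\operatorname{Gap}(\hat v)=\sup\{\mathcal L(\hat x,y)-\mathcal L(x,\hat y):\ v\in\mathcal B,\ v_i\in\operatorname{dom}f_i\text{ for all }i\}.$$

Section 5 shows that this includes the usual error measures for (1).

A proximal evaluation of $f_i$ takes time $c_i\ge0$, with $c_j=0$ for multiplier blocks. A product with $S_{ij}$ takes time $a_{ij}=a_{ji}>0$. Calls may overlap, and all other arithmetic is free. Let $\tau$ be the largest latency, let $\nu_i=G_i/\bar G_i$, and let $\nu$ be the least positive $\nu_i$. Define

$$\Lambda=\sum_ic_iG_iR_i+\sum_{i,j}a_{ij}L_{ij}R_iR_j,\tag{3}$$

where the second sum runs over ordered pairs. Our main result is that the optimal worst-case time $H(\varepsilon)$ for expected gap $\varepsilon$, in the dimension-free model of Section 2, satisfies

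$$\boxed{\ \frac{\Lambda}{2\varepsilon}-\frac{100\,\tau}{\nu}\ \le\ H(\varepsilon)\ \le\ \frac{\Lambda}{2\varepsilon}+2\tau.\ }\tag{4}$$

Each operation is therefore charged its own latency, multiplied by the sizes of the primal and dual quantities that pass through it. These charges add exactly, whatever the pattern of the blocks.

The upper bound comes from a method that keeps predicting while its oracle calls are running. Its variables are piecewise constant functions of time that vanish for $t<0$. Fix an integer $P\ge1$. For a latency $\ell>0$, put $h=\ell/P$ and $\ell^+=\ell+h$, and define

$$(D_\ell\,\xi)(t)=\frac1h\int_{kh}^{(k+1)h}\xi\qquad\text{for }t-\ell^+\in[kh,(k+1)h),\ k\in\mathbb Z.$$

This operator averages a signal over a window and releases the average a time $\ell$ after the window closes. Write $D_{ij}=D_{a_{ij}}$ and $D_i=D_{c_i}$, and let $0^+=0$.

**Overlapped prediction-correction PDHG (OPC-PDHG) method**

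**Input:** $P$ and $T>0$. Set $r_{ij}=L_{ij}R_j/R_i$, and set $\gamma_i=R_i/G_i$ if $c_i>0$.

**Initialization:** Compute $\operatorname{prox}_{\gamma_if_i}(0)$ for all $i$ with $c_i>0$, and start the clock.

**Prediction:** For $t\ge0$,

$$\tilde v_i=\arg\min_z\Big\{\tilde f_i(z)+z^T\Big(\sum_jS_{ij}D_{ij}\xi_{ji}-b_i\Big)+\sum_j\frac{r_{ij}}2\|z-D_{ij}^2\xi_{ij}\|^2\Big\}.\tag{5a}$$

If $c_i=0$, take $\tilde f_i=f_i$ and $w_i=\tilde v_i$. If $c_i>0$, take $\tilde f_i(z)=\|z-\alpha_i\|^2/(2\gamma_i)$, where

$$w_i=\operatorname{prox}_{\gamma_if_i}(D_i\zeta_i),\qquad \alpha_i=\begin{cases}0,&t<c_i^+/2,\\ 2w_i-D_i\zeta_i,&t\ge c_i^+/2.\end{cases}\tag{5b}$$

**Correction:**

$$\xi_{ij}=2\tilde v_i-D_{ij}^2\xi_{ij},\qquad\text{and}\qquad\zeta_i=2\tilde v_i-\alpha_i\ \text{ if }c_i>0.\tag{5c}$$

**Output:** $\displaystyle\hat v_i=\frac1T\int_{c_i^+/2}^{T+c_i^+/2}w_i$.

The closest earlier algorithm known to us is the multi-timescale PDHG of Zhang and Jaillet [18]. It has one primal block, gives each dual block its own update period, and also averages over windows. After tuning, its gap bound has the form of the second sum in (3), up to a constant factor. The proximal step and the products of a dual block share one period there. Asynchronous projective splitting [6] converges under bounded delays. Chebyshev acceleration separates gradient and product counts for smooth strongly convex problems [16].

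On the lower-bound side, the order $1/\varepsilon$ is due to Nemirovsky [12] for linear equations and to Ouyang and Xu [14] for deterministic methods on bilinear problems. Woodworth et al. [17] give order bounds for parallel proximal methods. Exact deterministic values are known for linear equations [12], for one nonexpansive map [15], and for two affine projections [8]. We know of no earlier matching lower bound for (2) with separate latencies. Formula (4) supplies one, with the exact leading constant and for randomized parallel algorithms.

Three ingredients are borrowed. The reflections in (5c) correspond to full over-relaxation of PDHG [4], arranged here as a leapfrog scheme. The pair $(\zeta_i,\alpha_i)$ consists of the wave variables of teleoperation [2, 13], which Hatanaka et al. [9] used for communication delays in optimization. Our treatment of randomized queries adapts the block Krylov reduction of Chewi et al. [5]; see also [7].

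Section 2 fixes the model. Sections 3 and 4 prove the upper and lower bounds in (4). Section 5 applies them to (1) and to composite problems, and Section 6 concludes.

## 2 Preliminaries

We use the variational inequality form of (2), as in [1, 11]. For a fixed test point $v$ in the definition of the gap, put

$$\Delta_i(z)=f_i(z)-f_i(v_i)+(z-v_i)^TJ_i(v).$$

Each $\Delta_i$ is convex, and direct expansion gives

$$\mathcal L(\hat x,y)-\mathcal L(x,\hat y)=\sum_i\Delta_i(\hat v_i).\tag{6}$$

Fix the block structure and all the constants of Section 1. Let $\mathcal P$ be the class of problems (2), in all dimensions, that satisfy the stated assumptions.

**Definition 1** An *algorithm* knows these constants, the dimensions and $b$. At any time it may request $\operatorname{prox}_{\gamma f_i}(z)$ or $S_{ij}z$, for any $z$ and $\gamma>0$. The answer arrives after the corresponding latency. Its requests, their timing and its output are arbitrary measurable functions of a random seed and the answers already received. Its total number of calls has a finite bound $Q$, which is arbitrary but independent of the dimensions.

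Let $\mathcal E(H)$ be the infimum of $\sup_{\mathcal P}\mathbb E\operatorname{Gap}(\hat v)$ over algorithms that stop by time $H$. Set $H(\varepsilon)=\inf\{H:\mathcal E(H)\le\varepsilon\}$.

The next lemma accounts for every delay in the analysis.

**Lemma 1** *Let $\Phi\ge0$ be a finite convex function, and let $\omega$ be piecewise constant with $\omega(t)=0$ for $t<0$. For $0\le s\le\ell$ and $T>0$,*

$$\int_s^{T+s}\Phi(D_\ell\,\omega)\le(\ell^+-s)\Phi(0)+\int_0^T\Phi(\omega).$$

*Proof* The signal $D_\ell\,\omega$ vanishes on $[s,\ell^+)$. The rest of $[s,T+s)$ is covered by the intervals $\ell^++[kh,(k+1)h)$ with $k\ge0$ and $kh+\ell^+<T+s$. For these $k$ we have $(k+1)h<T+s-\ell\le T$. By Jensen's inequality, the integral over each such interval is at most $\int_{kh}^{(k+1)h}\Phi(\omega)$. Summing proves the claim. □

## 3 Convergence analysis

We first check that the method can be executed in the stated model.

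**Lemma 2** *OPC-PDHG is an algorithm in the sense of Definition 1. It runs at most $P$ simultaneous calls to each oracle and stops within time $T+2\tau$.*

*Proof* The value $(D_\ell\,\xi)(t)$ depends only on $\xi$ before time $t-\ell$, so (5) is an explicit recursion in time. When the window $[kh,(k+1)h)$ closes, send its average to the appropriate oracle. The answer arrives at $(k+1)h+\ell=kh+\ell^+$, which is when it is first needed. Calls are $h$ apart and last $Ph$, so $P$ processors suffice.

The data in (5a) change only at window boundaries and at the times $c_i^+/2$. At each change, (5a) is either an explicit linear combination or a proximal call of latency zero. The number of changes is finite and independent of the dimensions. Initialization takes time at most $\tau$, and the output is available at clock time $T+\max_ic_i^+/2\le T+\tau$. □

Fix a test point $v\in\mathcal B$. Define

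$$F_{ij}=r_{ij}(\tilde v_i-D_{ij}^2\xi_{ij})+S_{ij}D_{ij}\xi_{ji},\qquad g_i=b_i-\sum_jF_{ij}.$$

The optimality condition of (5a) is $g_i\in\partial\tilde f_i(\tilde v_i)$. Moreover,

$$g_i+J_i(v)=-\sum_j(F_{ij}-S_{ij}v_j).\tag{7}$$

The following lemma gives the cost of the delayed products.

**Lemma 3** *The signals generated by OPC-PDHG satisfy*

$$\sum_i\int_0^T(g_i+J_i(v))^T(\tilde v_i-v_i)\le\frac12\sum_{i,j}a_{ij}^+L_{ij}R_iR_j.$$

*Proof* Fix a pair $\{i,j\}$ and abbreviate $D=D_{ij}$, $S=S_{ij}$, $r=r_{ij}$, $r'=r_{ji}$. For $k=0,1,2$, let $e_k=D^k\xi_{ij}-v_i$ and $d_k=D^k\xi_{ji}-v_j$. By (5c),

$$\tilde v_i-v_i=\tfrac12(e_0+e_2),\qquad F_{ij}-S_{ij}v_j=\tfrac r2(e_0-e_2)+Sd_1,$$

$$\tilde v_j-v_j=\tfrac12(d_0+d_2),\qquad F_{ji}-S_{ji}v_i=\tfrac{r'}2(d_0-d_2)-S^Te_1.$$

Regard

$$\Phi=\tfrac14\big(r\|e_0\|^2+2e_0^TSd_1+r'\|d_1\|^2\big)+\tfrac14\big(r\|e_1\|^2-2e_1^TSd_0+r'\|d_0\|^2\big)$$

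as a function of $\omega=(\xi_{ij},\xi_{ji},D\xi_{ij},D\xi_{ji})$. It is convex and nonnegative because $rr'=L_{ij}^2\ge\|S\|^2$. Replacing $\omega$ by $D\omega$ raises every subscript by one, so expansion gives

$$(F_{ij}-S_{ij}v_j)^T(\tilde v_i-v_i)+(F_{ji}-S_{ji}v_i)^T(\tilde v_j-v_j)=\Phi(\omega)-\Phi(D\omega).\tag{8}$$

At $\omega=0$ the two cross terms cancel, and

$$\Phi(0)=\tfrac12\big(r\|v_i\|^2+r'\|v_j\|^2\big)\le L_{ij}R_iR_j.$$

By Lemma 1 with $s=0$, the integral of (8) over $[0,T]$ is at least $-a_{ij}^+L_{ij}R_iR_j$. Sum over unordered pairs and use (7). □

We next bound the cost of replacing $f_i$ by $\tilde f_i$.

**Lemma 4** *For every block $i$,*

$$T\Delta_i(\hat v_i)\le\int_0^T(g_i+J_i(v))^T(\tilde v_i-v_i)+\tfrac12c_i^+G_iR_i.$$

*Proof* If $c_i=0$, then $g_i\in\partial f_i(\tilde v_i)$, and the claim follows from convexity.

Otherwise put $\gamma=\gamma_i$, $u=J_i(v)$, $s=c_i^+/2\le c_i$, and

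$$\phi(z)=\frac{\|z-v_i+\gamma u\|^2}{4\gamma},\qquad\psi(z)=\frac{\|z-v_i-\gamma u\|^2}{4\gamma}.$$

For any vectors $z$ and $g$,

$$(g+u)^T(z-v_i)=\phi(z+\gamma g)-\psi(z-\gamma g).\tag{9}$$

Apply (9) with $z=w_i$ and $g=(D_i\zeta_i-w_i)/\gamma\in\partial f_i(w_i)$. For $t\ge s$ this gives $\Delta_i(w_i)\le\phi(D_i\zeta_i)-\psi(\alpha_i)$. Lemma 1, together with $\psi\ge0$ and $\alpha_i=0$ on $[0,s)$, yields

$$\int_s^{T+s}\phi(D_i\zeta_i)\le s\phi(0)+\int_0^T\phi(\zeta_i),\qquad\int_s^{T+s}\psi(\alpha_i)\ge\int_0^T\psi(\alpha_i)-s\psi(0).$$

Hence, by Jensen's inequality,

$$T\Delta_i(\hat v_i)\le\int_0^T\big(\phi(\zeta_i)-\psi(\alpha_i)\big)+s\big(\phi(0)+\psi(0)\big).$$

Since $g_i=(\tilde v_i-\alpha_i)/\gamma$, we have $\tilde v_i+\gamma g_i=\zeta_i$ and $\tilde v_i-\gamma g_i=\alpha_i$. By (9), the integrand equals $(g_i+u)^T(\tilde v_i-v_i)$. Finally,

$$\phi(0)+\psi(0)=\frac{\|v_i\|^2+\gamma^2\|u\|^2}{2\gamma}\le G_iR_i.\qquad\square$$

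**Theorem 1** *Let $H>2\tau$ and $T=H-2\tau$. On every problem in $\mathcal P$, OPC-PDHG stops by time $H$ with*

$$\operatorname{Gap}(\hat v)\le\Big(1+\frac1P\Big)\frac{\Lambda}{2(H-2\tau)}.$$

*In particular, $\mathcal E(H)\le\Lambda/(2(H-2\tau))$.*

*Proof* Sum Lemma 4 over $i$ and apply Lemma 3. Since $\ell^+=(1+1/P)\ell$, this gives $T\sum_i\Delta_i(\hat v_i)\le(1+1/P)\Lambda/2$. Use (6) and take the supremum over $v$. Lemma 2 gives the running time, and letting $P\to\infty$ gives the last assertion. □

## 4 Lower complexity bound

We construct one problem on which all the terms of (3) are needed at once. Its coordinates lie along a line, and each oracle moves information a distance at most equal to its latency.

**Lemma 5** *Suppose that $H$ and all latencies are even integers. There is a problem in $\mathcal P$ in which each $f_i$ is the indicator function of a subspace $V_i$ of the block space $X_i$. It has a saddle point $(x^*,0)\in\mathcal B$, a dual vector $y^\circ$ and increasing subspaces $X_i(t)\subset X_i$ with the following properties, where $\Pi_i$ is the orthogonal projection onto $V_i$.*

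*(a) $b_i\in X_i(0)$, $\ S_{ij}X_j(t)\subset X_i(t+a_{ij})$, and $\Pi_iX_i(t)\subset X_i(t+c_i)$.*

*(b) $(x^*,y^\circ)\in\mathcal B\cap\prod_iV_i$, and $(Ax^*-b)_j\perp V_j$ for $j\in I'$.*

*(c) $\langle y^\circ,b\rangle\ge\Lambda/(2(H+100\tau/\nu))$.*

*(d) $\langle y^\circ,Ax\rangle=0$ whenever $x_i\in V_i\cap X_i(H)$ for all $i\in I$.*

*Proof* **The operators.** Consider pairs $z=(z^+,z^-)$ of functions on $\mathbb Z$, with $\|z\|^2=\frac12\sum_k(z^+(k)^2+z^-(k)^2)$. Define

$$(Uz)^\pm(k)=z^\pm(k\mp1),\qquad Zz=(-z^+,z^-),$$

$$N_iz=\tfrac{1+\nu_i}2(z^+,z^-)+\tfrac{1-\nu_i}2(z^-,z^+).$$

The maps $U$ and $Z$ are orthogonal, and $N_i$ is symmetric with eigenvalues $1$ and $\nu_i$. For $i\in I$ and $j\in I'$, put

$$B_{ji}=N_jZU^{a_{ij}}N_i,\qquad E_i\varphi=U^{c_i/2}(\varphi,\varphi),\qquad E_j\varphi=U^{-c_j/2}(\varphi,\varphi).$$

Then $\|B_{ji}\|\le1$, and $E_i,E_j$ are isometries.

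The operator $K_{ji}=E_j^TB_{ji}E_i$ is a convolution whose kernel is supported in $[-2\tau,2\tau]$. It annihilates constants. To apply it to the function $k\mapsto k$, let $\beta=a_{ij}+\nu_ic_i/2$. The map $U^{a_{ij}}N_iE_i$ sends this function to $(k-\beta,k+\beta)$. Then $N_jZ$ gives $(\beta-\nu_jk,\beta+\nu_jk)$, and $E_j^T$ gives the constant

$$\delta_{ij}=a_{ij}+\tfrac12\nu_ic_i+\tfrac12\nu_jc_j.$$

Writing $(K_{ji}\varphi)(k)=\sum_lq_l\varphi(k-l)$, we thus have $\sum_lq_l=0$ and $-\sum_llq_l=\delta_{ij}$. If $\varphi$ equals $0$ far to the left and $1$ far to the right, it follows that

$$\sum_k(K_{ji}\varphi)(k)=\sum_lq_l\sum_k\big(\varphi(k-l)-\varphi(k)\big)=\delta_{ij}.\tag{10}$$

Because $\nu_i\sum_jL_{ij}R_j=G_i$ for every block,

$$\sum_{i\in I,\,j\in I'}L_{ij}R_iR_j\delta_{ij}=\frac\Lambda2.\tag{11}$$

**The finite problem.** Let $m=\lceil2\tau/\nu\rceil$, so that $2\tau\le m\le3\tau/\nu$. Put $n=H+3m$, $\sigma=\sqrt{H+31m}$, and

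$$\chi(k)=\Big(1-\frac{\operatorname{dist}(k,[0,n+2m])}m\Big)_+,\qquad\chi'(k)=\Big(1-\frac{\operatorname{dist}(k,[-2m,n])}m\Big)_+.$$

Each of these functions is nonzero at fewer than $H+7m$ integers.

For $i\in I$, let $V_i$ consist of all $E_i\varphi$ with $\operatorname{supp}\varphi\subset\operatorname{supp}\chi$. Define $V_j$ for $j\in I'$ in the same way from $\chi'$. For a multiplier block take $X_j=V_j$, so that $f_j=0$. For every other block let $X_i$ be the space of pairs supported in $[-4m,n+4m]$.

Let $A_{ji}$ be $L_{ij}B_{ji}$, restricted to $X_i$ and followed by the projection onto $X_j$. Set

$$x_i^*=\frac{R_i}\sigma E_i\chi,\qquad y_j^\circ=\frac{R_j}\sigma E_j\chi',\qquad b_j=\Pi_j(Ax^*)_j.$$

Finally, let $X_i(t)$ consist of the elements of $X_i$ supported on $k\le t+2m$.

**Properties (a), (c) and (d).** On $\operatorname{supp}\chi'$, the function $K_{ji}\chi$ vanishes outside $-2m<k<m$. Therefore $b_j\in X_j(0)$. The maps $S_{ij}$ and $\Pi_i$ move supports by at most $a_{ij}$ and $c_i$, respectively. For a multiplier block, the projection onto $X_j$ does not move supports, since $c_j=0$. This proves (a).

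On $-2m<k<m$ we have $\chi'=1$, and this range contains the whole contribution of the rising edge of $\chi$. Thus (10) gives $\langle\chi',K_{ji}\chi\rangle=\delta_{ij}$. By (11),

$$\langle y^\circ,b\rangle=\langle y^\circ,Ax^*\rangle=\frac{\Lambda}{2\sigma^2}.$$

Since $\sigma^2\le H+93\tau/\nu$, this proves (c).

If $x_i=E_i\varphi\in V_i\cap X_i(H)$, then $\varphi$ is supported in $-m<k\le n-m$. For such $k$, the function $\chi'$ is constant on $[k-m,k+m]$, so $(K_{ji}^T\chi')(k)=0$. This proves (d).

**Property (b).** The bounds $\|x_i^*\|\le R_i$ and $\|y_j^\circ\|\le R_j$ and the orthogonality follow from the definitions.

Each component of $B_{ji}^TE_j$ is a convolution with kernel supported in $[-2\tau,2\tau]$. The kernel has $\ell^1$-norm at most $1$ and sum $\pm\nu_i$. Since $\chi'$ is $(1/m)$-Lipschitz,

$$\sigma\,\big|(A^Ty^\circ)_i^\pm(k)\big|\le G_i\chi'(k)+\bar G_i\,\frac{2\tau}m\le2G_i.$$

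The term with $\bar G_i$ can be omitted when $\chi'$ is constant on $[k-m,k+m]$, which fails for at most $6m$ integers $k$. Hence

$$\|(A^Ty^\circ)_i\|^2\le\frac{G_i^2\,(H+7m+24m)}{\sigma^2}=G_i^2.$$

For a dual block that is not a multiplier block, the same argument gives $\|(Ax^*-b)_j\|\le\|(Ax^*)_j\|\le G_j$. For a multiplier block, $(Ax^*-b)_j=0$. This proves (b), and shows that $(x^*,0)\in\mathcal B$. Both $\mathcal L(x^*,\cdot)$ and $\mathcal L(\cdot,0)$ vanish on their domains, so $(x^*,0)$ is a saddle point. □

An algorithm need not query inside the spaces $X_i(t)$, so we hide the coordinates. Fix an integer $d$ and a unit vector $e\in\mathbb R^d$. Replace $X_i,V_i,A,b$ by

$$X_i\otimes\mathbb R^d,\qquad V_i\otimes\mathbb R^d,\qquad A\otimes\mathrm{Id},\qquad b\otimes e.$$

Then rotate each block space by an independent Haar-distributed orthogonal map $O_i$. Every resulting problem belongs to $\mathcal P$. Write $X=\prod_iX_i$.

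**Lemma 6** *Apply to this random problem an algorithm that makes at most $Q$ calls and stops by time $H$. Its run can be coupled with a random subspace $\mathcal G\subset\mathbb R^d$, with rotation-invariant distribution and $\dim\mathcal G\le(Q+1)\dim X$, so that almost surely*

$$O_i^T\hat v_i\in X_i(H)\otimes e+X_i\otimes\mathcal G\qquad\text{for all }i.$$

*Proof* Draw $Q+1$ independent standard Gaussian elements of $X\otimes\mathbb R^d$. Regard them as matrices with $d$ columns, and let $\mathcal G$ be the span of all their rows.

We reveal the maps $O_i$ gradually, processing requests and answers in the order in which they occur. Let $W_i$ be the span, in unrotated coordinates, of $b_i\otimes e$ and of the queries and returned answers in block $i$ so far. We reveal $O_i$ only on $W_i$. Conditionally on the seed and on what has been revealed, the restrictions of the $O_i$ to $W_i^\perp$ are independent uniform isometries onto $(O_iW_i)^\perp$. By invariance of Haar measure, this property persists whenever we reveal the image or preimage of an already determined vector.

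Suppose that the algorithm queries $z$ in block $i$. The component of $O_i^Tz$ in $W_i$ is determined. Its component in $W_i^\perp$ has a determined length and a uniform direction. We generate that direction by projecting block $i$ of the next unused Gaussian matrix onto $W_i^\perp$. Thus $O_i^Tz\in W_i+X_i\otimes\mathcal G$.

When an answer returns, its unrotated value is obtained by applying $S_{ij}\otimes\mathrm{Id}$ or $\Pi_i\otimes\mathrm{Id}$ to an earlier unrotated query. We then reveal $O_i$ on that value.

These maps preserve $X\otimes\mathcal G$. Lemma 5(a) and induction over the events therefore show that, at time $t$,

$$W_i\subset X_i(t)\otimes e+X_i\otimes\mathcal G.$$

Treat the output as one last query in all blocks. □

**Theorem 2** *For every $H>0$,*

$$\mathcal E(H)\ge\frac{\Lambda}{2(H+100\tau/\nu)}.$$

*Proof* Decreasing latencies or increasing $H$ can only help an algorithm. The claimed bound is continuous in these quantities and invariant under a change of time unit. By rational approximation and rescaling, we may assume that they are even integers.

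Use the random problem above with $d>(Q+1)\dim X$, and work in unrotated coordinates. Let $\eta$ be the unit vector along the projection of $e$ onto $\mathcal G^\perp$. By Lemma 5(b), the point $(x^*\otimes e,\ y^\circ\otimes\eta)$ is an admissible test point for the gap.

If an output block lies outside $V_i\otimes\mathbb R^d$, the gap is infinite. Otherwise $\mathcal L(x^*\otimes e,\hat y)=0$, by Lemma 5(b). View $\hat x_i$ as a matrix with $d$ columns. Lemma 6 gives $\hat x_i\eta\in V_i\cap X_i(H)$, so Lemma 5(d) yields

$$\operatorname{Gap}(\hat v)\ge\langle y^\circ,b\rangle\,e^T\eta-\langle y^\circ,A(\hat x\eta)\rangle=\langle y^\circ,b\rangle\operatorname{dist}(e,\mathcal G).$$

By rotation invariance,

$$\mathbb E\operatorname{dist}(e,\mathcal G)\ge\mathbb E\operatorname{dist}(e,\mathcal G)^2\ge1-\frac{(Q+1)\dim X}d.$$

The worst-case expected gap is at least its average over the rotations. Let $d\to\infty$ and use Lemma 5(c). □

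Theorems 1 and 2 together prove (4).

## 5 Application to constrained and composite problems

Throughout this section, $\|A\|\le L$, a solution satisfies $\|x^*\|\le R$, and each product with $A$ or $A^T$ takes time $a$, unless a general block structure is specified. The constants in $O(\cdot)$ are absolute.

**Corollary 1** *Consider (1), with optimal value $f^*$ and proximal latency $c$.*

*(i) Suppose that a multiplier satisfies $\|y^*\|\le M$. For the error $f(\hat x)-f^*+M\|A\hat x-b\|$,*

$$H(\varepsilon)=\frac{(c+2a)LMR}{2\varepsilon}+O(\tau).$$

*(ii) Suppose that the nonzero singular values of $A$ lie in $[L/\kappa,L]$ and that a multiplier satisfies $\|A^Ty^*\|\le G$. For the error $f(\hat x)-f^*+G\operatorname{dist}(\hat x,\{x:Ax=b\})$,*

$$H(\varepsilon)=\frac{(c+2\kappa a)GR}{2\varepsilon}+O(\kappa\tau).$$

*Proof* Use one primal block with constants $R,G$ and one multiplier block of radius $M$. Every primal test point is feasible, so

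$$\operatorname{Gap}(\hat v)=f(\hat x)-f^*+\max\{y^T(b-A\hat x):\ \|y\|\le M,\ \|A^Ty\|\le G\}.$$

For (i), take $G=LM$ in (4).

For (ii), take $M=\kappa G/L$, so that $\nu=1/\kappa$. Every vector of norm at most $G$ in the range of $A^T$ equals $A^Ty$ for some $\|y\|\le M$. The problem therefore belongs to $\mathcal P$, and its gap is the stated error. In the hard instance, $A^Ty=LN_iU^{-a}Zy$ for $y\in V_j$, and this vector has norm at least $\nu L\|y\|$. Lifting and rotating preserve singular values, so the lower bound also applies. □

**Corollary 2** *Write $\min_x\{f(x)+g(-Ax)\}$ in the form (2), with $b=0$ and dual function $g^*$. Suppose that it has a saddle point in the product of the balls of radii $R$ and $M$, and measure the gap over these balls. If the proximal latencies are $c_f$ and $c_g$, then*

$$H(\varepsilon)=\frac{(c_f+c_g+2a)LMR}{2\varepsilon}+O(\tau).$$

*Proof* With $b=0$ and $G_i=\bar G_i$, the set $\mathcal B$ is the product of the balls, so Theorem 1 applies. For the lower bound, absorb the vector $b$ of the hard instance into the dual function as a linear term. The new proximal operator is computed from $b$ and one call to the old one. The Lagrangian is unchanged, and the test set can only grow. □

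The theorems also determine the order of the number of calls needed by each oracle. For a general block structure, index by $o$ the products and the proximal operators of the non-multiplier blocks. Let $\pi_o$ be the corresponding weight $L_{ij}R_iR_j$ or $G_iR_i$.

**Corollary 3** *Allow $n_o\ge4$ calls to oracle $o$, with equal budgets for a block and its transpose. The optimal worst-case expected gap on $\mathcal P$ lies between*

$$\max_o\frac{\pi_o}{2(n_o+100/\nu)}\qquad\text{and}\qquad2\sum_o\frac{\pi_o}{n_o}.$$

*Proof* For the upper bound, simulate OPC-PDHG with artificial latencies $1/n_o$, $P=1$ and $H=1$. Oracle $o$ completes at most $n_o$ calls, and $H-2\tau\ge\frac12$.

For the lower bound, give oracle $o$ latency one, together with its transpose if it is a product. Let all other latencies tend to zero. The sequential running time is then at most $n_o$ in the limit for a proximal operator, and at most $2n_o$ for a product. The corresponding limits of $\Lambda$ are $\pi_o$ and $2\pi_o$. Apply Theorem 2. □

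These results show how much correction steps can achieve for (1). Under criterion (i) of Corollary 1, the bound in [3] for $N$ iterations of extrapolated PDHG is arbitrarily close to $LMR/N$. By Corollary 3, no method with $N$ proximal calls can guarantee less than $LMR/(2(N+100))$. Longer steps, extra products, memory and randomization together can thus improve that guarantee by at most a factor of two asymptotically.

The gain can be much larger when a bound $\|A^Ty^*\|\le G\ll LM$ is known and the corresponding gap is used. Then $O(GR/\varepsilon)$ proximal calls and $O(LMR/\varepsilon)$ products suffice simultaneously for $\varepsilon\le GR$, with no assumption on the small singular values of $A$. As $\varepsilon\to0$, any method with a fixed number of products per proximal call needs $\Omega(LMR/\varepsilon)$ proximal calls. This includes the methods of [1, 3, 11].

## 6 Conclusion

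For block problems of the form (2), we determined the optimal worst-case parallel time up to an additive term independent of the accuracy. The leading term is $\Lambda/(2\varepsilon)$, and an overlapped prediction-correction method approaches it deterministically. One processor per oracle already comes within a factor of two of this term.

The result assumes known norm bounds, known latencies that agree for a block and its transpose, and unrestricted dimension. It concerns an averaged output and makes no claim about the last iterate or about performance on particular data. We have not determined the exact constant for a fixed number of processors.
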